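\documentclass[11pt,twoside,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newcommand{\He}{\mathbf{He}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf One Congruence for the Dilated Matrix Inequalities\\
of Control Design with Bounded Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sajjadi-Kia and Jabbari introduced dilated matrix inequalities (MIs)
for the $L_2$ gain, an invariant ellipsoid and an actuator bound of a
continuous-time linear system. They proved that, when the scalar
dilation parameters are included in the search, a design with a common
slack matrix gives an $L_2$ gain estimate no larger than a design with
a common Lyapunov matrix. This note gives a simpler proof of that
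theorem and of the three equivalences behind it. One congruence yields
both directions of all three. It places the standard MI in a diagonal
block, and when the slack matrix equals the Lyapunov matrix, the
off-diagonal block tends to zero with the dilation parameter. No Schur
complement, Projection Lemma or Finsler lemma is used.
\end{abstract}

\section{INTRODUCTION}

A quadratic Lyapunov function turns many specifications for a linear
system into matrix inequalities \cite{boyd}. To meet several of them
with one controller, it is customary to share a single Lyapunov matrix
among the inequalities \cite{scherer,kose}. This makes the synthesis
tractable, at a possible cost in performance.

\smallskip
Dilation lets the inequalities share a slack matrix instead. The idea
was developed in discrete time by de Oliveira, Bernussou and Geromel
\cite{oliveira}, and in continuous time in
\cite{apkarian,shaked,ebihara}, among others. Xie \cite{xie} gave an
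equivalent dilation of the bounded real inequality, and Zrida and
Dabboussi \cite{zrida} treated multi-objective output feedback. The
work closest to this note is that of Sajjadi-Kia and Jabbari
\cite{source} (see also \cite{ijc}), who dilated the three MIs used for
disturbance attenuation with bounded actuators. Their main result
\cite[Theorem~4]{source} is that the dilated design, with a search over
its scalar parameters, never gives a worse $L_2$ gain estimate than the
conventional one.

\smallskip
The arguments we know for results of this kind are of two types. The
Projection Lemma eliminates the slack matrix from a single inequality
\cite{pipeleers,caverly}. Applied to several inequalities, however, it
gives a separate slack matrix for each, whereas the comparison needs a
common one. The constructive argument of \cite{source} supplies that
matrix, and treats the two directions of each equivalence by different
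computations. For one direction it restricts the dilated MI to a null
space. For the other it builds an auxiliary matrix $\mathcal{R}$ for
each specification, adds $\mathcal{R}^T(4\epsilon X)^{-1}\mathcal{R}$
to the standard MI, shows that the sum is negative definite for small
$\epsilon$, applies a Schur complement, and identifies the outcome with
the dilated MI at $G=X$. Here $X$ is the Lyapunov matrix, $G$ the slack
matrix and $\epsilon$ the dilation parameter.

\smallskip
We replace both computations by the single identity (\ref{eq:key})
below. If $S<0$ is the standard MI, the identity shows that the dilated
matrix is congruent to one with leading block $S$, which gives one
direction. At $G=X$ this congruent matrix is
$\diag(S,-X)+O(\sqrt{\epsilon})$, which gives the other. The auxiliary
matrices, the inverse and the Schur complement all disappear, and the
invertibility of $G$, needed for synthesis, is read from the same
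identity.

\smallskip
Only the proof is offered as new. The inequalities, the four theorems
and the choice $G=X$ with small $\epsilon$ are taken from
\cite{source}, and the first block column of our congruence is a
null-space basis used there. We complete that basis by a column scaled
with $\epsilon^{-1/2}$, so that the limit $\epsilon\to0$ is
nondegenerate; such rescaling is a familiar device in perturbation
arguments. Lemmas 1--3 are classical \cite{boyd}. They serve only to
interpret the MIs, and their proofs are included to keep the note
self-contained.

\smallskip
The plant and the closed loop are, respectively,
\begin{equation}\label{eq:sys}
\left\{\begin{array}{l}
\dot x_p=Ax_p+B_1w+B_2u\\
z=C_1x_p+D_{11}w+D_{12}u\\
y=C_2x_p+D_{21}w
\end{array}\right.
\qquad\qquad
\left\{\begin{array}{l}
\dot x=A_{cl}x+B_{cl}w\\
z=C_{cl}x+D_{cl}w\\
u=Kx.
\end{array}\right.
\end{equation}
As in \cite{source}, the controller is a state feedback or a strictly
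proper output feedback compensator. The peak disturbance $w_{max}>0$
and the actuator limit $u_{lim}>0$ are given, and
$\rho=u_{lim}^2/w_{max}^2$. Matrices are real and constant, Lyapunov
matrices are symmetric, $\He(Z)=Z+Z^T$, and $\star$ marks a block
determined by symmetry. We write $|\cdot|$ for the Euclidean norm and,
given $X>0$, put $V=x^TX^{-1}x$.

\section{One Congruence for the Three Design Specifications}

Each specification below has a standard MI $S<0$ and a dilated MI
$\cD<0$ of the form
\begin{equation}\label{eq:form}
S=M+\He(N^TXE),\qquad
\cD=\begin{pmatrix}M&-E^TX\\ \star&0\end{pmatrix}+\He(\cQ^TG\cP),
\end{equation}
where $M=M^T$, $\cP=[\,E\quad -2\epsilon I\,]$ and $\cQ=[\,N\quad I\,]$.
The equivalence in Theorem~\ref{th:gain} is proved for arbitrary $M$,
$N$ and $E$, so it also covers the other two specifications.

\subsection{The $L_2$ Gain}

\begin{Lem}[Bounded real MI]\label{lem:gain}
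If $X>0$ and $\gamma>0$ satisfy
\begin{equation}\label{eq:S1}
\begin{pmatrix}
\He(A_{cl}X)&B_{cl}&XC_{cl}^T\\
\star&-\gamma I&D_{cl}^T\\
\star&\star&-\gamma I
\end{pmatrix}<0,
\end{equation}
then the closed loop is asymptotically stable with $L_2$ gain less
than $\gamma$.
\end{Lem}

\begin{proof}
The matrix is at most $-\delta I$ for some $\delta\in(0,\gamma)$. Its
quadratic form at $(X^{-1}x,\,w,\,z/\gamma)$ gives
\[
\dot V+\gamma^{-1}|z|^2-\gamma|w|^2\le-\delta\bigl(|X^{-1}x|^2+|w|^2\bigr).
\]
Taking $w=0$ proves stability. Integration from $x(0)=0$ gives
$\|z\|_{L_2}^2\le\gamma(\gamma-\delta)\|w\|_{L_2}^2$.
\end{proof}

\begin{Thm}\label{th:gain}
Fix $X>0$ and $\gamma>0$, and consider
\begin{equation}\label{eq:D1}
\begin{pmatrix}
X&B_{cl}&0&-X\\
\star&-\gamma I&D_{cl}^T&0\\
\star&\star&-\gamma I&0\\
\star&\star&\star&0
\end{pmatrix}+\He(\cQ^TG\cP)<0,
\end{equation}
with $\cP=[\,I\quad0\quad0\quad-2\epsilon I\,]$ and
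$\cQ=[\,A_{cl}^T-\frac12I\quad0\quad C_{cl}^T\quad I\,]$.
\begin{itemize}
\item[(a)] If (\ref{eq:D1}) holds for some square $G$ and some
$\epsilon>0$, then (\ref{eq:S1}) holds and $\He(G)>0$. In particular,
the closed loop is asymptotically stable with $L_2$ gain less than
$\gamma$.
\item[(b)] If (\ref{eq:S1}) holds, then (\ref{eq:D1}) holds with $G=X$
for all sufficiently small $\epsilon\in(0,1)$.
\end{itemize}
\end{Thm}

\begin{proof}
The matrices in (\ref{eq:S1}) and (\ref{eq:D1}) are $S$ and $\cD$ of
(\ref{eq:form}), with
\[
M=\begin{pmatrix}X&B_{cl}&0\\ \star&-\gamma I&D_{cl}^T\\
\star&\star&-\gamma I\end{pmatrix},\qquad
N=[\,A_{cl}^T-\tfrac12I\quad0\quad C_{cl}^T\,],\qquad
E=[\,I\quad0\quad0\,].
\]
From here on we use only (\ref{eq:form}). The first summand of $\cD$
equals $\diag(S,0)-\He(\cQ^T[\,XE\quad0\,])$, so
\[
\cD=\diag(S,0)+\He\bigl(\cQ^T[\,(G-X)E\quad-2\epsilon G\,]\bigr).
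\]
Put $r=\sqrt{\epsilon}$ and take the invertible matrix
\[
T=\begin{pmatrix}I&0\\-N&\frac1{2r}I\end{pmatrix}.
\]
Congruence by $T$ leaves $\diag(S,0)$ unchanged, and
$\cQ T=[\,0\quad\frac1{2r}I\,]$. Hence
\begin{equation}\label{eq:key}
\boxed{\;T^T\cD\,T=
\begin{pmatrix}
S&\star\\[2pt]
rGN+\frac1{2r}(G-X)E&\ -\frac12\He(G)
\end{pmatrix}.\;}
\end{equation}

(a) If $\cD<0$, both diagonal blocks in (\ref{eq:key}) are negative
definite. The last assertion is Lemma~\ref{lem:gain}.

(b) If $S<0$ and $G=X$, the right side of (\ref{eq:key}) tends to
$\diag(S,-X)<0$ as $r\to0$. Negative definiteness is an open condition,
so $\cD<0$ for all small $\epsilon>0$.
\end{proof}

\subsection{The Invariant Set}

\begin{Lem}[Invariant set MI]\label{lem:inv}
If $X>0$ and $\alpha>0$ satisfy
\begin{equation}\label{eq:S2}
\begin{pmatrix}\He(A_{cl}X)+\alpha X&B_{cl}\\ \star&-\alpha I\end{pmatrix}<0,
\end{equation}
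then $\mathcal{E}(X)=\{x:x^TX^{-1}x<w_{max}^2\}$ is forward invariant
for every disturbance with $|w(t)|\le w_{max}$.
\end{Lem}

\begin{proof}
The quadratic form at $(X^{-1}x,\,w)$ gives
$\dot V+\alpha V\le\alpha|w|^2\le\alpha w_{max}^2$. Thus
$e^{\alpha t}(V-w_{max}^2)$ is nonincreasing.
\end{proof}

\begin{Thm}\label{th:inv}
Fix $X>0$ and $\alpha>0$, and consider
\begin{equation}\label{eq:D2}
\begin{pmatrix}X&B_{cl}&-X\\ \star&-\alpha I&0\\ \star&\star&0\end{pmatrix}
+\He(\cQ^TG\cP)<0,
\end{equation}
with $\cP=[\,I\quad0\quad-2\epsilon I\,]$ and
$\cQ=[\,A_{cl}^T+\frac{\alpha-1}2I\quad0\quad I\,]$. If (\ref{eq:D2})
holds for some $G$ and $\epsilon>0$, then (\ref{eq:S2}) holds.
Conversely, (\ref{eq:S2}) implies (\ref{eq:D2}) with $G=X$ for all
sufficiently small $\epsilon\in(0,1)$.
\end{Thm}

\begin{proof}
Read both implications from (\ref{eq:key}), now with
\[
M=\begin{pmatrix}X&B_{cl}\\ \star&-\alpha I\end{pmatrix},\qquad
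N=[\,A_{cl}^T+\tfrac{\alpha-1}2I\quad0\,],\qquad E=[\,I\quad0\,].\qedhere
\]
\end{proof}

\subsection{The Actuator Constraint}

\begin{Lem}[Constraint MI]\label{lem:con}
If $X>0$ satisfies
\begin{equation}\label{eq:S3}
\begin{pmatrix}-X&-XK^T\\ \star&-\rho I\end{pmatrix}<0,
\end{equation}
then $|Kx|<u_{lim}$ for every $x\in\mathcal{E}(X)$.
\end{Lem}

\begin{proof}
The quadratic form at $(X^{-1}x,\,-Kx/\rho)$ gives
$|Kx|^2\le\rho V<u_{lim}^2$.
\end{proof}

\begin{Thm}\label{th:con}
Fix $X>0$, and consider
\begin{equation}\label{eq:D3}
\begin{pmatrix}X&0&-X\\ \star&-\rho I&0\\ \star&\star&0\end{pmatrix}
+\He(\cQ^TG\cP)<0,
\end{equation}
with $\cP=[\,I\quad0\quad-2\epsilon I\,]$ and
$\cQ=[\,-I\quad-K^T\quad I\,]$. If (\ref{eq:D3}) holds for some $G$ and
$\epsilon>0$, then (\ref{eq:S3}) holds. Conversely, (\ref{eq:S3})
implies (\ref{eq:D3}) with $G=X$ for all sufficiently small
$\epsilon\in(0,1)$.
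\end{Thm}

\begin{proof}
Read both implications from (\ref{eq:key}), now with
$M=\diag(X,-\rho I)$, $N=[\,-I\quad-K^T\,]$ and $E=[\,I\quad0\,]$.
\end{proof}

\section{Comparison of the two multi-objective designs}

Fix a class of controllers whose closed loops have the form
(\ref{eq:sys}). The task is to choose one that stabilizes the plant,
respects the actuator limit whenever $|w(t)|\le w_{max}$, and has a
small certified $L_2$ gain. The two designs compared in \cite{source}
are the following.

\begin{itemize}
\item \textbf{Algorithm 1} (common Lyapunov matrix). Minimize $\gamma$
over the controller, $\alpha>0$ and $Q>0$, subject to (\ref{eq:S1}),
(\ref{eq:S2}) and (\ref{eq:S3}), all with $X=Q$.

\item \textbf{Algorithm 2} (common slack matrix). Minimize $\gamma$
over the controller, $\alpha>0$, $X_1>0$, $X_2>0$, one square matrix
$G$ and $\epsilon_1,\epsilon_2,\epsilon_3\in(0,1)$, subject to
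(\ref{eq:D1}), (\ref{eq:D2}) and (\ref{eq:D3}) with $(X,\epsilon)$
equal to $(X_1,\epsilon_1)$, $(X_2,\epsilon_2)$ and $(X_2,\epsilon_3)$,
respectively.
\end{itemize}

Let $\gamma^*_{con}$ and $\gamma^*_{new}$ be the respective infima,
equal to $+\infty$ for an infeasible problem. They need not be
attained.

\begin{Thm}[Multi-objective comparison]\label{th:main}
\leavevmode
\begin{itemize}
\item[(a)] At every feasible point of Algorithm 2, the linear closed
loop (\ref{eq:sys}) is asymptotically stable with $L_2$ gain less than
$\gamma$. Moreover, $|u(t)|<u_{lim}$ for all $t\ge0$, provided that
$x(0)\in\mathcal{E}(X_2)$ and $|w(t)|\le w_{max}$ for all $t\geq0$.
\item[(b)] Every feasible point of Algorithm 1 gives a feasible point
of Algorithm 2 with the same controller, $\alpha$ and $\gamma$.
Consequently
\[
\gamma^*_{new}\le\gamma^*_{con}.
\]
This remains true if Algorithm 2 is restricted to
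$\epsilon_1=\epsilon_2=\epsilon_3$.
\end{itemize}
\end{Thm}

\begin{proof}
(a) By Theorems \ref{th:gain}--\ref{th:con}, $X_1$ satisfies
(\ref{eq:S1}), and $X_2$ satisfies (\ref{eq:S2}) and (\ref{eq:S3}).
Apply Lemmas \ref{lem:gain}--\ref{lem:con}.

(b) Put $X_1=X_2=G=Q$ and $\epsilon_1=\epsilon_2=\epsilon_3=r^2$. By
(\ref{eq:key}), each of the three dilated matrices is congruent to
\[
\begin{pmatrix}S&rN^TQ\\ rQN&-Q\end{pmatrix},
\]
where $S<0$ is the corresponding constraint of Algorithm 1. These three
matrices are negative definite at $r=0$, and hence for all small $r>0$.
Taking the infimum over the feasible points of Algorithm 1 gives the
inequality.
\end{proof}

How small the $\epsilon_i$ must be depends on the feasible point, so
the theorem makes no claim for values fixed in advance. Identity
(\ref{eq:key}) also shows what happens when $\epsilon$ is lowered in a
feasible dilated MI with all other variables held fixed. If $G=X$, the
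right side is affine in $r$ and negative definite at $r=0$, so
feasibility is preserved by convexity. If $G\ne X$, the off-diagonal
block grows without bound as $r\to0$ while the diagonal blocks stay
constant, so feasibility is eventually lost. The remark on decreasing
$\epsilon$ that follows Theorem~4 in \cite{source} therefore cannot be
read with $X$ and $G$ fixed unless $G=X$. Only that case is needed for
the comparison.

\subsection{State Feedback}

For $u=Kx_p$ we have $A_{cl}=A+B_2K$, $B_{cl}=B_1$,
$C_{cl}=C_1+D_{12}K$ and $D_{cl}=D_{11}$. The gain enters Algorithm 1
only through $KQ$, and Algorithm 2 only through $KG$. The matrix $Q$ is
invertible, and so is every feasible $G$, since $\He(G)>0$ by
Theorem~\ref{th:gain}. Each product can thus be replaced by a free
variable $Y$ without changing the infimum, and the gain is recovered as
$YQ^{-1}$ or $YG^{-1}$. For fixed $\alpha$ and $\epsilon_i$ the
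resulting inequalities are linear, and Theorem~\ref{th:main} compares
their optimal values after the search over these scalars.

\subsection{Output Feedback}

For the compensator $\dot x_c=A_cx_c+B_cy$, $u=C_cx_c$, the closed loop
has the form (\ref{eq:sys}) with $x=(x_p,x_c)$, $D_{cl}=D_{11}$ and
\[
A_{cl}=\begin{pmatrix}A&B_2C_c\\B_cC_2&A_c\end{pmatrix},\quad
B_{cl}=\begin{pmatrix}B_1\\B_cD_{21}\end{pmatrix},\quad
C_{cl}=[\,C_1\quad D_{12}C_c\,],\quad K=[\,0\quad C_c\,].
\]
Theorem~\ref{th:main} therefore applies to the full order compensators
of \cite{source}, and equally to any other prescribed order. The change
of variables used in \cite{source} to compute a full order compensator
is not needed for the comparison, and we do not rederive it.

\section{CONCLUSIONS}

The three equivalences of Sajjadi-Kia and Jabbari and their comparison
theorem follow from the congruence (\ref{eq:key}). Its diagonal blocks
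show that a dilated MI implies the standard one and has an invertible
slack matrix. Its block diagonal limit at $G=X$ shows that every design
with a common Lyapunov matrix is recovered for sufficiently small
dilation parameters. The argument is the same for state feedback and
for strictly proper output feedback.

\end{document}
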